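# A Private Coin Matches the Shift Oracle in Robust Selective Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector certified over a family of shifts is fixed before deployment. We determine how much its guarantee would improve if it were told the deployment distribution, labels included. Under the normalized joint bound $1/\Gamma\le dQ/dP\le\Gamma$ and binary loss, the guaranteed mass of correct answers does not improve at all, provided the selector can toss a coin that the shift cannot reweight. At risk target $\alpha$, such a selector also secures a fraction $1-\alpha+\alpha/\Gamma^2$ of the oracle's worst-case coverage, and this constant is sharp. If the coin is exposed to the shift, the fraction can be arbitrarily small. Our main structural result is a converse. Among convex, compact, law-invariant shift models, the oracle can always be matched if and only if the model is defined by a single concave bound on event probabilities. This excludes every Kullback–Leibler and $\chi^2$ ball of positive radius. We also give the optimal selector explicitly, and a two-threshold calibration procedure that approaches the oracle at the optimal rate.

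## 1 Introduction

Anonymous (2027) computes the exact worst-case selective risk under normalized density-ratio shift and uses it to calibrate a score threshold. That work counts any auxiliary randomness as part of the input, so the shift can reweight it. A selector can, however, draw a fresh random number after the input arrives, and a change of population has no effect on that number.

The distinction matters. Suppose 40% of inputs are always answered correctly and the other 60% have error rate 10%. Let $\Gamma=2$ and $\alpha=0.1$. Answering everything has worst-case risk $0.12$. If the coin can be reweighted, no valid selector guarantees coverage above $0.275$.

Now answer the first group and toss a private fair coin on the second. Under every admissible shift, accepted errors have mass at most $0.06$ and accepted correct predictions have mass at least $0.54$. The rule is therefore valid, and its coverage is at least $0.6$. Knowing the shift cannot improve this guarantee. One admissible shift gives the second group mass $0.8$ and error rate $0.15$, and no valid rule covers more than $0.6$ under it.

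This leads to our question: *when is a private coin worth as much as knowing the shift?* The minimax theorem alone does not settle it. A fixed selector faces one adversary in its risk constraint and another in its objective, while the oracle faces a single distribution.

We prove three groups of results.

- **Oracle equality.** A privately randomized selector guarantees the same mass of correct answers as the oracle, and a sharp fraction of its coverage (Theorems 1 and 2). An exposed coin can lose almost everything (Proposition 1). One shift is least favorable at every risk target (Theorem 3).
- **A classification of shift models.** We identify all law-invariant models in which the equality holds (Theorem 4). In the two natural neighbors of the normalized family, knowing the shift can be worth a factor $\Gamma^2$ (Proposition 2).
- **Calibration.** One labeled source sample suffices to approach the oracle, with a matching lower bound (Theorem 5 and Proposition 3).

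## 2 Related Work

**Selective prediction under shift.** Without shift, optimal selectors threshold the conditional error and randomize only at ties (Chow, 1970; Franc et al., 2023). Anonymous (2027) gives the robust frontier over thresholds of a fixed score. We optimize over all selectors and exceed that frontier. Liu et al. (2026) study risk certification with coverage floors under covariate shift. Rosset et al. (2022) develop maximin multiple testing. Choi (2026) maximizes guaranteed *yield*, a term we adopt, when the test feature distribution is known and label shift is partially identified. In our setting the feature distribution also moves.

**Least favorable distributions.** Huber & Strassen (1973) construct least favorable pairs for testing between 2-alternating capacities. Simultaneous attainment on nested events is due to Shapley (1971); see also Schmeidler (1986) and, for conditional probabilities, Wasserman & Kadane (1990). Theorem 1 is a short combination of that fact with the minimax theorem. The flat band in Theorem 3 adapts the censored likelihood ratios of Kassam (1981) and Fauß & Zoubir (2016) to one normalization shared by both outcomes.

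Huber and Strassen also prove a converse, and their pairs are known not to exist for Hellinger balls (see Rieder, 2014, who credits Birgé). Those results concern one pair serving all test levels. Our oracle's worst case may depend on $\alpha$, and Theorem 4 uses a different argument.

**Randomization and adaptivity.** Delage et al. (2019) show that random decisions can outperform deterministic ones under ambiguity. Ben-Tal et al. (2004) show that static and adjustable robust programs agree when each constraint has its own independent uncertainty. Here the objective and the constraint depend on the same distribution.

## 3 Problem and Scope

Let $(X,\ell)\sim P$, where $\ell\in\{0,1\}$ indicates an error of a fixed predictor. Fix $\alpha\in(0,1)$ and $\Gamma>1$. A selector is a measurable function $a(X)\in[0,1]$, the probability of answering. Its error mass, yield, coverage and slack under $Q\ll P$ are
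$$E_Q(a)=\mathbb E_Q[a\ell],\quad B_Q(a)=\mathbb E_Q[a(1-\ell)],\quad C_Q=E_Q+B_Q,\quad S_Q=\alpha B_Q-(1-\alpha)E_Q .$$
The selector is *valid at* $Q$ if $S_Q(a)\ge0$. This means that it never answers or has selective risk at most $\alpha$.

The class $\mathcal A$ is either $\mathcal A_{\rm all}$, all selectors, or $\mathcal A_s$, the nondecreasing functions of a real score $s(X)$. Statements that do not specify the class hold for both.

**Definition 1 (Private and oracle frontiers).** For a family $\mathcal Q$, let
$$\mathcal Y^{\rm pri}=\sup_{a\in\mathcal A\text{ valid on all of }\mathcal Q}\ \inf_{Q\in\mathcal Q}B_Q(a),\qquad \mathcal Y^{\rm or}=\inf_{Q\in\mathcal Q}\ \sup_{a\in\mathcal A\text{ valid at }Q}B_Q(a).$$
Define $\mathcal C^{\rm pri}$ and $\mathcal C^{\rm or}$ by replacing $B_Q$ with $C_Q$.

Each private frontier is at most its oracle counterpart. With $\mathcal A_{\rm all}$, the oracle may re-rank inputs by their deployment error rates.

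**Shift families.** A *distortion* is a concave nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Put $\check g(t)=1-g(1-t)$ and
$$\mathcal Q_g=\{Q\ll P:\ Q(F)\le g(P(F))\text{ for every event }F\}.$$
The family $\mathcal Q_\Gamma=\{Q:1/\Gamma\le w=dQ/dP\le\Gamma\}$ is the case
$$g=U_\Gamma,\quad U_\Gamma(t)=\min\{\Gamma t,\,1-(1-t)/\Gamma\},\qquad \check g=L_\Gamma,\quad L_\Gamma(t)=\max\{t/\Gamma,\,1-\Gamma(1-t)\}.$$
Total-variation and contamination neighborhoods, restricted to $Q\ll P$, also have this form.

**The exposed coin.** Append an independent uniform variable to $X$, allow $\{0,1\}$-valued selectors, and let $\mathcal Q_\Gamma$ reweight the enlarged observation. Write $\mathcal C^{\rm exp}$ for the best worst-case coverage of a valid selector in this model. It bounds the frontier of Anonymous (2027) from above for every score.

Corollary 1 and Proposition 2 of that work can be restated as follows. An exposed selector with source coverage $p$ and source error mass $e$ has worst-case coverage $L_\Gamma(p)$, and it is valid exactly when
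$$e\le q^*p\quad\text{or}\quad e+\alpha(1-p)\le L_\Gamma(\alpha),\qquad q^*=\frac{\alpha}{\alpha+\Gamma^2(1-\alpha)}.\tag{1}$$

## 4 Private Randomization and the Oracle Frontier

For a set $A$ of inputs, let $e(A)=P(X\in A,\ell=1)$ and $b(A)=P(X\in A,\ell=0)$.

**Lemma 1 (Joint attainability).** *For any distortion $g$ and selector $a$, put*
$$E(a)=\int_0^1 g\big(e(\{a>t\})\big)\,dt,\qquad B(a)=\int_0^1\check g\big(b(\{a>t\})\big)\,dt .$$
*Then $\inf_{Q\in\mathcal Q_g}[c_0B_Q(a)-c_1E_Q(a)]=c_0B(a)-c_1E(a)$ for all $c_0,c_1\ge0$.*

In particular, $B$ is the worst-case yield and $S=\alpha B-(1-\alpha)E$ is the worst-case slack. A private coin averages the values of $g$, while an exposed coin applies $g$ to the average. Concavity favors the private coin.

**Theorem 1 (Oracle equality).** *For every family $\mathcal Q_g$, we have $\mathcal Y^{\rm pri}=\mathcal Y^{\rm or}=:\mathcal Y$, and the private optimum is attained.*

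*Proof idea.* By Lemma 1, the adversaries for yield and for slack can be merged into one. The minimax theorem then applies.

Coverage also counts accepted errors, and a shift can shrink these. This is the only source of a coverage gap.

**Theorem 2 (Sharp coverage ratio).** *For $\mathcal Q_\Gamma$,*
$$\mathcal C^{\rm or}=\min\Big\{1,\frac{\mathcal Y}{1-\alpha}\Big\},\qquad \mathcal C^{\rm pri}\ge\Big(1-\alpha+\frac{\alpha}{\Gamma^2}\Big)\,\mathcal C^{\rm or}.$$
*For every $(\alpha,\Gamma)$, equality holds for some $P$ with $\mathcal C^{\rm or}>0$.*

At $\alpha=0.05$, not knowing the shift costs less than 5% of worst-case coverage, however large $\Gamma$ is.

**Proposition 1 (An exposed coin can lose everything).** *If $\alpha<\Gamma/(\Gamma+1)$, there are two-cell populations along which $\mathcal C^{\rm pri}\to1$ and $\mathcal C^{\rm exp}\to0$.*

**The optimal selector.** Suppose $\eta(X)=P(\ell=1\mid X)\in(0,1)$ almost surely, and let $o=\eta/(1-\eta)$ be the error odds. Write $\operatorname{clip}$ for projection onto $[1/\Gamma,\Gamma]$. Define weights on errors and on correct predictions by
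$$\big(w^*(x,1),\,w^*(x,0)\big)=\begin{cases}\big(\Gamma,\ \operatorname{clip}(o(x)/\theta)\big),&P(\ell=1)\le\frac1{\Gamma+1},\\[2pt] \big(\operatorname{clip}(\theta/o(x)),\ 1/\Gamma\big),&P(\ell=1)>\frac1{\Gamma+1}.\end{cases}\tag{2}$$

**Theorem 3 (One least favorable shift).** *Some $\theta\in(0,\infty]$ makes $w^*$ the density of a distribution $Q^*\in\mathcal Q_\Gamma$. Its error odds are*
$$o^*=\operatorname{median}\{o,\ \Gamma\theta,\ \Gamma^2o\}.$$
*For every $\alpha$, some rule $a^*=\mathbb I\{o^*<t\}+\gamma\,\mathbb I\{o^*=t\}$, with constant $\gamma\in[0,1]$, maximizes yield among all selectors valid at $Q^*$. Any such rule is valid on all of $\mathcal Q_\Gamma$ and attains $\mathcal Y$ for $\mathcal A_{\rm all}$.*

The shift $Q^*$ erases the ranking on the band $\theta/\Gamma\le o\le\Gamma\theta$, which does not depend on $\alpha$. If $o(X)$ has no atoms, $a^*$ is either a plain threshold or has three zones. It answers below the band, tosses one coin throughout the band, and abstains above it.

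## 5 Shift Models Without an Oracle Gap

A *law-invariant model* is a nonempty convex set $\mathcal G$ of distortions that is compact under pointwise convergence. To each source distribution it assigns the family $\mathcal Q_{\mathcal G}=\bigcup_{g\in\mathcal G}\mathcal Q_g$. This is the form used by Kusuoka (2001) for convex constraints that depend only on the distribution of $w$.

**Theorem 4 (Classification).** *Let $\mathcal G$ be a law-invariant model.*

*(i) If $\mathcal G$ has a pointwise largest member, then $\mathcal Y^{\rm pri}=\mathcal Y^{\rm or}$ for every $P$ and $\alpha$.*

*(ii) Otherwise, there are a finite population $P$, a score $s$ and a target $\alpha$ such that $\mathcal Y^{\rm pri}<\mathcal Y^{\rm or}$ for both $\mathcal A_s$ and $\mathcal A_{\rm all}$.*

*Proof idea.* Let $G$ be the upper envelope of $\mathcal G$, and suppose there is never a gap. Two-cell problems force a support function to be affine, which shows that some member touches $G$ at any two given points. We then build populations on which all thresholds lie on one line in the worst-case error–yield plane. As $\alpha\to0$, the oracle's adversary must reproduce the error masses of one member and the yields of another. This raises the number of contact points by one. Induction and compactness give $G\in\mathcal G$.

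**Corollary 1 (Divergence balls).** *Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex, with $f(1)=0$ and $f(t)/t\to\infty$. For every $r>0$, the family $\{Q:\mathbb E_Pf(w)\le r\}$ falls under case (ii).*

The gap can be large even for close relatives of $\mathcal Q_\Gamma$. Consider
$$\mathcal Q^{\rm cov}_\Gamma\subset\mathcal Q_\Gamma\subset\mathcal Q^{\rm odds}_\Gamma .$$
The first family requires $w$ to depend only on $X$. The last requires only $\operatorname{ess\,sup}w\le\Gamma^2\operatorname{ess\,inf}w$. It is the class of DeRobertis & Hartigan (1981), for which the $\Gamma^2$ odds envelope is exact.

**Proposition 2 (The neighboring families).** *For $\mathcal A_{\rm all}$, every $(\alpha,\Gamma)$, and each of $\mathcal Q_\Gamma^{\rm cov}$ and $\mathcal Q_\Gamma^{\rm odds}$, the infimum of $\mathcal C^{\rm pri}/\mathcal C^{\rm or}$ over populations with $\mathcal C^{\rm or}>0$ is $\Gamma^{-2}$.*

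The sharp ratios along the three nested families are therefore $\Gamma^{-2}$, $1-\alpha+\alpha/\Gamma^2$ and $\Gamma^{-2}$.

## 6 Finite-Sample Calibration

We return to $\mathcal Q_\Gamma$, with the class $\mathcal A_s$ and $n$ i.i.d. labeled source examples.

**Algorithm 1 (Two-threshold calibration).**

1. Set $\epsilon=\sqrt{\log(2/\delta)/(2n)}$ and $A_i=\{s\ge s(X_i)\}$ for $i=1,\dots,n$.
2. From the empirical masses, compute $\hat u_i=U_\Gamma(\min\{1,\hat e(A_i)+\epsilon\})$ and $\hat v_i=L_\Gamma([\hat b(A_i)-\epsilon]_+)$. Add $A_0=\varnothing$ with $\hat u_0=\hat v_0=0$.
3. Over probability vectors $\mu$, maximize $\sum_i\mu_i\hat v_i$ subject to $\sum_i\mu_i[\alpha\hat v_i-(1-\alpha)\hat u_i]\ge0$.
4. Return $\hat a=\sum_i\mu_i\mathbb I_{A_i}$.

A basic solution mixes at most two thresholds. No grid or second sample is needed.

**Theorem 5 (Oracle recovery).** *With probability at least $1-\delta$, the selector $\hat a$ is valid on $\mathcal Q_\Gamma$. On the same event, if $\sigma=\max_{a\in\mathcal A_s}S(a)>0$, then*
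$$\inf_{Q\in\mathcal Q_\Gamma}B_Q(\hat a)\ge\Big(1-\frac{4\Gamma\epsilon}{\sigma}\Big)\mathcal Y^{\rm or}.$$

*Proof idea.* One confidence band for a signed score controls all error and correct masses. Mixing the optimum with a selector of maximal slack pays for the band.

**Proposition 3 (Lower bounds).** *Let $\alpha<\Gamma/(\Gamma+1)$. There are $m_0,c,K>0$, depending only on $(\alpha,\Gamma)$, with the following property. For each $m\in(0,m_0]$, there is a population with $\sigma=\alpha m/\Gamma$ on which full acceptance is valid. On it, for every $n$, any procedure that is valid with probability at least $3/4$ on all two-cell populations returns, with probability at least $1/2$:*

*(i) worst-case yield at most $\big(1-\frac{c}{2(c+\sigma\sqrt n)}\big)\mathcal Y^{\rm or}$, if its coin is private;*

*(ii) worst-case coverage at most $Km$, if its coin is exposed.*

The order $1/(\sigma\sqrt n)$ is thus optimal. With an exposed coin, no sample size recovers the frontier on this population.

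## 7 Numerical Evaluation

We evaluate the population formulas on the score–loss family of Anonymous (2027), with $\Gamma=2$ and $\alpha=0.1$. Accepting the top fraction $p$ gives source error mass $e=0.002p+cp^3/3$. The worst-case error mass and yield are $u=2e$ and $v=L_2(p-e)$. We use that work's setting $c=0.24$ and the midpoint $c=0.18$ of its two settings.

Each private rule below answers the top fraction $p_1$, and answers with probability $\gamma$ between $p_1$ and $p_2$. Its slack $0.1v-0.9u$, averaged over the two thresholds, is positive. The exposed frontier comes from (1). The oracle bound is $\max_p[v+\lambda(0.1v-0.9u)]/0.9$, by Theorem 2 and weak duality.

| $c$ | $\mathcal C^{\rm exp}$ | $(p_1,p_2,\gamma)$ | Private coverage | $\mathcal C^{\rm or}$ | $\lambda$ |
|---|---|---|---|---|---|
| 0.18 | 0.323 | (0.44, 0.87, 0.56) | ≥ 0.511 | ≤ 0.517 | 22.7 |
| 0.24 | 0.280 | (0.47, 0.88, 0.148) | ≥ 0.312 | ≤ 0.326 | 9.7 |

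In both rows, the best threshold lies in the odds regime and gains nothing from normalization. The private coin gains by mixing in a high-coverage threshold that is invalid on its own.

## 8 Discussion and Conclusion

Joint attainability, the property that makes the normalized risk envelope exact, also makes knowledge of the shift unnecessary for worst-case yield. A private coin is enough to use it. Theorem 4 shows that, among law-invariant models, this happens only for single distortions.

**Limitations.** We compare worst-case values, and under a mild shift the oracle can do better than any fixed robust rule. The predictor is fixed and the loss is binary. The coin must be fresh: if users resubmit rejected queries, the arrival distribution can come to depend on it. Theorem 4 does not quantify the gap for divergence balls.

## A Deferred Proofs

We use the following minimax theorem (Fan, 1953). Let $\mathcal K$ be compact and convex, and let $\mathcal M$ be convex. If a real function on $\mathcal K\times\mathcal M$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_{\mathcal K}\inf_{\mathcal M}=\inf_{\mathcal M}\max_{\mathcal K}$.

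Both selector classes are convex, bounded and closed in $L^2(P)$, so they are weakly compact. For $\mathcal A_s$, closedness follows by taking the limit superior along an almost surely convergent subsequence. Since selectors are uniformly bounded and $w\in L^1$, the maps $E_Q$ and $B_Q$ are weakly continuous on each class.

We also use an *extension fact*. Any weights in $[1/\Gamma,\Gamma]$ on an event of mass $p\le1/(\Gamma+1)$ extend to a member of $\mathcal Q_\Gamma$. Indeed, the constant weight required on the complement lies between $(1-\Gamma p)/(1-p)\ge1/\Gamma$ and $(1-p/\Gamma)/(1-p)\le\Gamma$.

### A.1 Joint attainability

*Proof of Lemma 1.* Integrating over level sets gives $E_Q(a)\le E(a)$ and $B_Q(a)\ge B(a)$ for every $Q\in\mathcal Q_g$.

Suppose $a$ takes finitely many values. The events $\{a>t,\ell=1\}$ are nested and lie inside $\{\ell=1\}$. The complements of the events $\{a>t,\ell=0\}$ are nested and contain $\{\ell=1\}$. With the empty and sure events, they form a chain $F_0\subset\dots\subset F_N$. Put $t_i=P(F_i)$, and give each non-null difference $F_i\setminus F_{i-1}$ the weight
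$$\frac{g(t_i)-g(t_{i-1})}{t_i-t_{i-1}}.$$
These weights are nonincreasing in $i$. An event of source mass $t$ therefore has $Q$-mass at most the linear interpolant of $g$ at $t$, which is at most $g(t)$. Thus $Q\in\mathcal Q_g$ and $Q(F_i)=g(t_i)$, so $Q$ attains both bounds.

For general $a$, round down to multiples of $1/N$. This changes $E_Q$, $B_Q$ and both integrals by at most $1/N$. Let $N\to\infty$. □

### A.2 Oracle equality and coverage

*Proof of Theorem 1.* Put $y=\mathcal Y^{\rm or}$. By compactness, each $Q$ admits a selector with $B_Q\ge y$ and $S_Q\ge0$. For $t\in[0,1]$, Lemma 1 and the minimax theorem give
$$\max_a\big[t(B(a)-y)+(1-t)S(a)\big]=\inf_Q\max_a\big[t(B_Q(a)-y)+(1-t)S_Q(a)\big]\ge0 .$$
As infima of continuous linear maps, $B$ and $S$ are concave and upper semicontinuous. A second application of the minimax theorem, now in $(a,t)$, gives a selector with $\min\{B(a)-y,\,S(a)\}\ge0$. □

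*Proof of Theorem 2.* Fix $Q$, and let $Y_Q$ be the largest yield valid at $Q$. If $a\equiv1$ is valid at $Q$, the best coverage is $1$ and $Y_Q\ge1-\alpha$. Otherwise, mix a yield-optimal selector with the constant $1$ until its slack is zero. Its yield does not decrease, and its coverage becomes $Y_Q/(1-\alpha)$. No valid selector covers more, since validity means $(1-\alpha)C_Q\le B_Q$. Taking the infimum over $Q$ proves the formula for $\mathcal C^{\rm or}$.

If $a\equiv1$ is valid on $\mathcal Q_\Gamma$, both coverage frontiers equal $1$. Otherwise, mix the private optimum with $1$ until $S(a)=0$. Then $B(a)=\mathcal Y$ and $E(a)=\alpha\mathcal Y/(1-\alpha)$. Any two densities in $\mathcal Q_\Gamma$ have ratio at most $\Gamma^2$, so every $Q$ satisfies
$$C_Q(a)\ge B(a)+\frac{E(a)}{\Gamma^2}=\Big(1-\alpha+\frac\alpha{\Gamma^2}\Big)\frac{\mathcal Y}{1-\alpha}.$$

For sharpness, take a top cell of mass $p\le1/(\Gamma+1)$ and error rate $q^*$, and let all other inputs be errors. Weight the cell's errors by $\Gamma$ and its correct predictions by $1/\Gamma$. The cell then has zero slack, so a valid selector accepts nothing outside it. The cell itself is valid by (1). Hence $\mathcal C^{\rm pri}=p/\Gamma$ and $\mathcal Y=p(1-q^*)/\Gamma$. The number $\mathcal Y/(1-\alpha)$ is the cell's mass under this shift, so it is at most $1$. The coverage ratio is $(1-\alpha)/(1-q^*)=1-\alpha+\alpha/\Gamma^2$. □

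### A.3 The exposed coin

*Proof of Proposition 1.* Let $P_{m,\Delta}$ have an error-free top cell $0$ of mass $m$, and a cell $1$ with error rate
$$\eta=\frac{\alpha+\Delta}{\Gamma(1-m)}.$$
The assumption on $\alpha$ gives $q^*<\alpha/\Gamma=L_\Gamma(\alpha)<1/(\Gamma+1)$. Choose $m_0$ so that $0<m\le m_0$ and $0\le\Delta\le m_0$ imply
$$\eta\le\alpha,\qquad m+\frac{\alpha+\Delta}\Gamma\le\frac1{\Gamma+1},\qquad \frac m\Gamma\le\frac{1-\alpha}2 .$$
Let $\bar Q\in\mathcal Q_\Gamma$ put weight $1/\Gamma$ on cell $0$ and weight $\Gamma$ on errors. With $\sigma=\alpha m/\Gamma$, a selector $a=(a_0,a_1)$ has
$$S_{\bar Q}(a)=\sigma a_0-(\sigma+\Delta)a_1,\qquad B_{\bar Q}(a)=\frac m\Gamma a_0+\Big(1-\alpha-\Delta-\frac m\Gamma\Big)a_1.\tag{3}$$
The shift $\bar Q$ is worst both for accepting cell $0$ and for accepting everything. So (3) gives the worst-case values whenever $a_0\ge a_1$. In particular, $(1,\sigma/(\sigma+\Delta))$ is valid.

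Now let $\Delta>0$. An exposed selector has $e\ge\eta(p-m)$, and so
$$e+\alpha(1-p)\ge\eta(1-m)>L_\Gamma(\alpha).$$
By (1), validity requires $\eta(p-m)\le q^*p$. Since $\eta\ge\alpha/\Gamma$, this gives
$$p\le Km,\qquad K=(1-\Gamma q^*/\alpha)^{-1}.\tag{4}$$
Take $\Delta=m^2$ and let $m\to0$. □

### A.4 The least favorable shift

*Proof of Theorem 3.* The mean of $w^*$ is continuous in $\theta$. As $\theta\to0$, it tends to $\Gamma$ in the first case of (2) and to $1/\Gamma$ in the second. At $\theta=\infty$, it equals $\Gamma P(\ell=1)+P(\ell=0)/\Gamma$. This is at most $1$ in the first case and exceeds $1$ in the second. Hence some $\theta$ normalizes $w^*$. The formula for the odds follows from $o^*=o\,w^*(\cdot,1)/w^*(\cdot,0)$.

By the Neyman–Pearson lemma, any selector can be replaced by a rule of the stated form with equal $B_{Q^*}$ and no larger $E_{Q^*}$. So an optimal $a^*$ has this form. It is a mixture of the indicators of $\{o^*<t\}$ and $\{o^*\le t\}$. Each of these sets $A$ is of one of two kinds.

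- $A\subset\{o<\theta/\Gamma\}$. Accepted errors then have weight $\Gamma$, and accepted correct predictions have weight $1/\Gamma$.
- $A\supset\{o\le\Gamma\theta\}$. In the first case of (2), everything except the accepted correct predictions has weight $\Gamma$. In the second, everything except the accepted errors has weight $1/\Gamma$.

In either event, $Q^*$ maximizes the error mass of $A$ and minimizes its yield over $\mathcal Q_\Gamma$. The same then holds for $a^*$. Thus $a^*$ is valid on $\mathcal Q_\Gamma$, with worst-case yield $B_{Q^*}(a^*)\ge\mathcal Y^{\rm or}$. □

### A.5 Classification

*Proof of Theorem 4.* Part (i) is Theorem 1. For (ii), let $G(t)=\max_{g\in\mathcal G}g(t)$ and $I=\{t>0:G(t)<1\}$. Say that a set of points is *touched* if a single $g\in\mathcal G$ equals $G$ on it.

Every distortion is $(1/t)$-Lipschitz on $[t,1]$ and strictly increasing while below $1$. Hence $G$ is continuous on $(0,1]$, and $I$ is empty or an interval $(0,\bar y)$. Put $k=(1-\alpha)/\alpha$, which can take any positive value.

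**Step 1: chain populations.** Choose points
$$0=x_0<x_1<\dots<x_n\le y_n<\dots<y_0,\qquad y_0\in I.$$
Let $X\in\{0,\dots,n+1\}$ and $s=-X$. For $j\le n$, let $A_j=\{X\le j\}$ have $e(A_j)=x_j$ and $b(A_j)=1-y_j$. The last cell contains only errors, of mass $y_n-x_n$, and accepting it never helps. Call the population *ordered* if the error rate is nondecreasing in $X$.

For an ordered population, $\mathcal Y^{\rm pri}$ is the same for both selector classes. To see this, take a set $A$ of cells. By the Neyman–Pearson lemma, some mixture of $\varnothing,A_0,\dots,A_n$ has source correct mass $b(A)$ and source error mass at most $e(A)$. Every $g$ is concave and every $\check g$ is convex. By Jensen's inequality and Lemma 1, the mixture has no larger $E$ and no smaller $B$ than $A$, for every $g$. Replacing each level set of a selector in this way proves the claim.

The oracle can only gain from the larger class. A gap for $\mathcal A_s$ on an ordered population is therefore also a gap for $\mathcal A_{\rm all}$. We now assume that no ordered chain population has a gap for $\mathcal A_s$, and prove that $G\in\mathcal G$.

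Write selectors as $\sum_{j\le n}\mu_j\mathbb I_{A_j}$, with $\mu\ge0$ and $\sum_j\mu_j\le1$. Define
$$Y(g)=\max_\mu\Big\{\sum_j\mu_j(1-g(y_j)):\ \sum_j\mu_j\big[1-g(y_j)-kg(x_j)\big]\ge0\Big\}.$$
At every $Q\in\mathcal Q_g$, the oracle obtains at least $Y(g)$. Thus $\inf_gY(g)\le\mathcal Y^{\rm or}=\mathcal Y^{\rm pri}$. Linear programming duality gives
$$Y(g)=\min_{\lambda\ge0}\max_j\big[(1+\lambda)(1-g(y_j))-\lambda kg(x_j)\big].$$
The term $j=0$ and the bound $Y(g)\le1$ confine the minimizer to $\lambda\le1/(1-G(y_0))$. By compactness, there are $g^*\in\mathcal G$ and $\lambda^*\ge0$ with $Y(g^*)\le\mathcal Y^{\rm pri}$ and
$$(1+\lambda^*)(1-g^*(y_j))-\lambda^*kg^*(x_j)\le\mathcal Y^{\rm pri}\qquad(0\le j\le n).\tag{5}$$

**Step 2: every pair $x<y$ in $I$ is touched.** Take $n=1$, $x_1=y_1=x$ and $y_0=y$. This population has two cells and is ordered. For $\gamma\in(0,1)$, put
$$V(g)=(1-\gamma)(1-g(y))+\gamma(1-g(x)),\qquad k=\min_{g\in\mathcal G}\frac{V(g)}{\gamma g(x)}\in(0,\infty).$$
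Over $\mathcal Q_g$, the selector $(1,\gamma)$ has worst-case yield $V(g)$ and worst-case error mass $\gamma g(x)$. It is therefore valid on $\mathcal Q_{\mathcal G}$.

For each $g$, the ratio defining $k$ is strictly decreasing in $\gamma$. Validity is unchanged by rescaling a selector, so every valid monotone selector is pointwise at most $(1,\gamma)$. Hence $\mathcal Y^{\rm pri}=\min_gV(g)$, and
$$V(g^*)\le Y(g^*)\le\min_gV(g).$$
So $g^*$ minimizes $V$, and $(1,\gamma)$ is optimal in the program $Y(g^*)$. Its constraint must be tight. Otherwise, increasing $\gamma$ would increase the yield, because $g^*(x)<g^*(y)$. Thus $g^*$ also minimizes the nonnegative function $V(g)-k\gamma g(x)$.

Let $h(z)=\max_{g\in\mathcal G}[g(y)+zg(x)]$. We have shown that $g^*$ attains this maximum at both
$$z=\frac{\gamma}{1-\gamma}\quad\text{and}\quad z'=z+\frac{k\gamma}{1-\gamma}.$$
It then attains the maximum throughout $[z,z']$. Moreover, $k\gamma=V(g^*)/g^*(x)\ge1-G(y)$. Since $\gamma$ was arbitrary, $h$ is affine on $[z,z+1-G(y)]$ for every $z>0$, and hence on $(0,\infty)$. Its behavior at $0$ and at infinity gives $h(z)=G(y)+zG(x)$. Any maximizer at $z=1$ touches both points.

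Two consequences follow. First, $G$ is strictly increasing on $I$. Second, $G$ is concave on $\{0\}\cup I$: a member touching two points lies above their chord, and $G$ lies above that member.

**Step 3: every finite subset of $I$ is touched.** Suppose all sets of $n+1$ points are touched, where $n\ge1$. Take $n+2$ points $x_1<\dots<x_n<y_n<y_0$ in $I$. Put
$$c=\frac{G(y_0)-G(y_n)}{G(x_n)}>0,\qquad v=1-G(y_0)>0 .$$
By continuity and strict monotonicity, there are intermediate points $y_0>y_1>\dots>y_n$ with
$$1-G(y_j)=v+cG(x_j)\qquad(0\le j\le n).\tag{6}$$
In the resulting chain population, cell $j\in\{1,\dots,n\}$ has error odds
$$\frac{x_j-x_{j-1}}{y_{j-1}-y_j}=\frac{\text{slope of the chord of }G\text{ on }[y_j,y_{j-1}]}{c\cdot\text{slope of the chord of }G\text{ on }[x_{j-1},x_j]}.$$
By concavity, this is nondecreasing in $j$. The population is therefore ordered.

By the induction hypothesis, some $g_0$ touches $\{x_1,\dots,x_n,y_0\}$ and some $g_1$ touches $\{y_0,\dots,y_n\}$. Let $\mu$ be valid on $\mathcal Q_{\mathcal G}$, and put $M=\sum_j\mu_jG(x_j)$. Validity for $g_0$ gives
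$$kM\le v+\sum_{j\ge1}\mu_j\le v+M/G(x_1).$$
By (6), the worst-case yield for $g_1$ is at most $v+cM$. For $k>1/G(x_1)$, we obtain
$$\mathcal Y^{\rm pri}\le v(1+\varepsilon_k),\qquad\varepsilon_k=\frac{c}{k-1/G(x_1)}.$$
Since $1-g^*(y_0)\ge v$, inequality (5) at $j=0$ gives $\lambda^*\le\varepsilon_k$. Then (5) gives, for every $j$,
$$1-g^*(y_j)-k\varepsilon_k\,g^*(x_j)\le v(1+\varepsilon_k).$$

Let $k\to\infty$ with the population fixed. Then $\varepsilon_k\to0$ and $k\varepsilon_k\to c$. Any limit point $g\in\mathcal G$ of the distortions $g^*$ satisfies
$$1-g(y_j)-cg(x_j)\le v=1-G(y_j)-cG(x_j).$$
Because $g\le G$, it equals $G$ at every $x_j$ and $y_j$. This completes the induction.

**Step 4: compactness.** If $I=(0,\bar y)$, the finite intersection property gives $g\in\mathcal G$ equal to $G$ on $I$. By continuity $g(\bar y)=1$, so $g=G$ everywhere. If $I$ is empty, the sets $\{g\in\mathcal G:g(t)=1\}$ for $t>0$ are nested, closed and nonempty. Any common member equals $G$. □

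*Proof of Corollary 1.* Let $\mathcal G$ consist of the continuous distortions with $\int_0^1f(g')\le r$. This set is convex. Superlinearity makes the derivatives uniformly integrable, so pointwise limits remain continuous. Derivatives of convergent concave functions converge almost everywhere. Fatou's lemma then shows that $\mathcal G$ is closed, and so compact.

If $Q$ is in the divergence ball, integrating the decreasing rearrangement of $w$ gives $g\in\mathcal G$ with $Q\in\mathcal Q_g$. Conversely, if $Q\in\mathcal Q_g$ with $g\in\mathcal G$, then for all $z\ge0$,
$$\mathbb E_P(w-z)_+\le\sup_t\,[g(t)-zt]=\int_0^1(g'-z)_+ .$$
Both $w$ and $g'$ have mean $1$. Thus $w$ precedes $g'$ in convex order, and $\mathbb E_Pf(w)\le r$. The ball is therefore $\mathcal Q_{\mathcal G}$.

Suppose $G$ is a largest member. For small $y>0$ we have $G(y)<1$. Let $g_y$ interpolate $G$ linearly at $0,y,1$. Then $\int f(g_y')\ge r$, since otherwise its middle vertex could be raised within $\mathcal G$. Strict Jensen's inequality now forces $G=g_y$. This holds for all small $y$, so $G$ is linear. Then $\int f(g_y')=0<r$, a contradiction. □

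### A.6 The neighboring families

*Proof of Proposition 2.* **Covariate shift.** Let $\mathcal K=\{a:C_P(a)\ge\mathcal C^{\rm or}/\Gamma\}$, a compact convex set. Each $Q$ admits a valid selector with $C_Q\ge\mathcal C^{\rm or}$, and that selector lies in $\mathcal K$. The minimax theorem for $S_Q(a)$ gives one $a\in\mathcal K$ valid at every $Q$. Its coverage is always at least $\mathcal C^{\rm or}/\Gamma^2$.

For sharpness, take cells $0,1,2$ with masses $d^2,\ d,\ 1-d-d^2$ and error rates $0,\ \alpha+d,\ 1$, where $d$ is small. Under any shift, cell $0$ supplies slack at least $\alpha d^2/\Gamma$, and each unit of mass from cell $1$ costs $d$. Cell $1$ has mass at least $d/\Gamma$, so $\mathcal C^{\rm or}\ge\alpha d/\Gamma$.

For a fixed selector, validity under weights $(1/\Gamma,\Gamma)$ on cells $0$ and $1$ forces $a_1\le\alpha/\Gamma^2$ and $a_2=O(d^2)$. Under weights $(1/\Gamma,1/\Gamma)$, its coverage is then at most $\alpha d/\Gamma^3+O(d^2)$. Let $d\to0$.

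**The odds family.** Let $Q_1$ weight all errors $\Gamma^2$ times as heavily as all correct predictions. Validity at $Q_1$ means that the source selective risk $q$ is at most $q^*$, and it implies validity on the whole family. If $P(\ell=1)\le q^*$, both frontiers equal $1$. Otherwise, every nonzero valid selector satisfies
$$C_{Q_1}(a)=C_P(a)\,\frac{1+(\Gamma^2-1)q}{1+(\Gamma^2-1)P(\ell=1)}\le C_P(a)\le\Gamma^2C_Q(a)$$
for all $Q$, because $w\ge\Gamma^{-2}$. Apply this to the oracle's choice at $Q_1$.

For sharpness, give cell $0$ mass $d$ and error rate $q^*$. Give cell $1$ the remaining mass and $1+d^2$ times the error odds of cell $0$. Validity at $Q_1$ forces $a_1=0$, so
$$\mathcal C^{\rm pri}\le \frac{d}{d+\Gamma^2(1-d)}.$$
Under any $Q$, the cells have error rates $r_0\le\alpha$ and $r_1\le\alpha+d^2$. There are three cases.

- If $r_1\le\alpha$, the oracle accepts everything.
- If $r_0\le\alpha-d$, cell $0$ has slack at least $d^2/\Gamma^2$. The oracle then covers at least $\Gamma^{-2}$.
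- Otherwise, $w(x,1)/w(x,0)\ge\Gamma^2(1-O(d))$ in both cells. Up to factors $1+O(d)$, both correct weights equal $\min w$ and both error weights equal $\Gamma^2\min w$. Hence $Q(X=0)=d(1+O(d))$, and the oracle can accept this cell.

Thus $\mathcal C^{\rm or}\ge d(1-O(d))$. Let $d\to0$. □

### A.7 Calibration

*Proof of Theorem 5.* Let $T=(2\ell-1)\exp(s(X))$. For every upper set $A$ of the score, $e(A)$ and $b(A)$ are probabilities of half-lines for $T$. By the DKW inequality (Massart, 1990), all are estimated within $\epsilon$ with probability at least $1-2e^{-2n\epsilon^2}=1-\delta$. Work on this event.

Every $Q\in\mathcal Q_\Gamma$ has $E_Q(\mathbb I_{A_i})\le\hat u_i$ and $B_Q(\mathbb I_{A_i})\ge\hat v_i$. So $\hat a$ is valid, and its worst-case yield is at least the value of the program.

Every upper set $A$ contains the same sample points as some $A_i$. Since $U_\Gamma$ and $L_\Gamma$ are $\Gamma$-Lipschitz, this index satisfies
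$$\hat u_i\le U_\Gamma(e(A))+2\Gamma\epsilon,\qquad\hat v_i\ge L_\Gamma(b(A))-2\Gamma\epsilon .$$
Apply this to the level sets of any $a\in\mathcal A_s$. By Lemma 1, we obtain a vector $\mu$ with objective at least $B(a)-2\Gamma\epsilon$ and constraint value at least $S(a)-2\Gamma\epsilon$.

Put $\gamma=2\Gamma\epsilon/\sigma$. The claim is trivial if $\gamma>1$. Otherwise, let $a^*$ attain $\mathcal Y$, let $a^\circ$ attain $\sigma$, and take $a=(1-\gamma)a^*+\gamma a^\circ$. By concavity, the corresponding $\mu$ is feasible and has objective at least $(1-\gamma)\mathcal Y-\gamma\sigma$. Since $\sigma\le B(a^\circ)\le\mathcal Y$, this is at least $(1-2\gamma)\mathcal Y$. □

*Proof of Proposition 3.* Use the populations of Section A.3. By (3), full acceptance is valid for $P_{m,0}$, with $\mathcal Y=1-\alpha$, and the maximal slack is $\sigma=\alpha m/\Gamma$.

The error rates of cell $1$ lie in $[\alpha/\Gamma,\alpha]$, so $\mathrm{KL}(P_{m,\Delta}\|P_{m,0})=O(\Delta^2)$ uniformly in $m$. Take $\Delta=c/\sqrt n$ with $c\le m_0$ small. By Pinsker's inequality, the two sample distributions are within total variation $1/4$. Under $P_{m,0}$, the output is therefore valid for $P_{m,\Delta}$ with probability at least $1/2$.

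For a private selector, (3) then gives $1-a_1\ge\Delta/(\sigma+\Delta)$. Applying (3) to $P_{m,0}$ bounds its worst-case yield by
$$(1-\alpha)-\frac{\Delta}{\sigma+\Delta}\Big(1-\alpha-\frac m\Gamma\Big)\le(1-\alpha)\Big(1-\frac{c}{2(c+\sigma\sqrt n)}\Big).$$
For an exposed selector, (4) bounds its source coverage by $Km$. The two populations have the same input distribution, so this also bounds its worst-case coverage under $P_{m,0}$. □
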